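\documentclass{article}
\usepackage{fullpage,booktabs,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\eps}{\varepsilon}
\newcommand{\OPT}{\mathrm{OPT}}

\title{The Traveling Salesman and Repairman Problem with Collaboration on Networks: Approximation Schemes for Every Fixed Speed}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We study the Traveling Salesman and Traveling Repairman Problem on arbitrary networks when the clients can move towards the servers at a common speed $v$. With stationary clients, neither problem has a polynomial-time approximation scheme unless $\mathrm{P}=\mathrm{NP}$. We show that both have one for every fixed $v>0$ and every fixed number of servers, even with release dates and processing times.

For clients slower than the server, the exponent of the running time is optimal up to a constant factor for the Salesman Problem under ETH, and up to a factor $O(\log(1/\eps))$ for the Repairman Problem under Gap-ETH. For clients at least as fast as a single server and zero processing times, the Repairman Problem has a fully polynomial scheme. If the number of servers is part of the input, the Salesman Problem has no scheme for any $0<v<1$ unless $\mathrm{P}=\mathrm{NP}$. With one depot, zero processing times and $\sqrt2-1\le v<1$, its approximation threshold is exactly $(1+v)/(2v)$.
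\end{abstract}

\section{Introduction and problem statement}

A robot that supplies a collector can travel part of the way itself, and a passenger can walk towards a shuttle. Golak, Fliedner and S\"orensen~\cite{GFS} studied this kind of collaboration for one server on a line. They transfer the hardness results for stationary clients by letting the client speed tend to zero with the size of the instance. They ask whether the problems become easier at larger speeds, and what happens with several servers or beyond one dimension.

In this work we answer these questions with respect to approximation. Any fixed positive speed, however small, removes the obstacle that prevents approximation schemes for metric routing.

A \emph{network} is a connected graph with positive rational edge lengths. Its points are the vertices and the interior points of the edges, and $d(x,y)$ is the shortest-path distance. There are $k$ \emph{servers} of unit speed, and server $i$ starts at time $0$ from a vertex $o_i$, its \emph{depot}. Each \emph{client} $a\in A$ has a starting vertex $s(a)$, a \emph{release date} $r(a)\ge0$, a \emph{processing time} $\tau(a)\ge 0$ and a positive integer \emph{weight} $w(a)$. All clients have speed $v>0$, and all numbers are rational. Client $a$ \emph{can reach} a point $y$ by time $b$ if $r(a)+d(s(a),y)/v\le b$.

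A \emph{solution} gives each client a server and a \emph{rendezvous} $(t(a),x(a))$ such that $a$ can reach $x(a)$ by time $t(a)$. The server stays at $x(a)$ from $t(a)$ until the \emph{completion time} $c(a)=t(a)+\tau(a)$ and serves nobody else meanwhile. Each server must be able to travel between its consecutive rendezvous, and it finally returns to its depot. The \emph{makespan} is the latest return time. A \emph{partial solution} may leave clients unserved, and these have $c(a)=\infty$.

The \emph{Traveling Salesman Problem with collaboration (CTSP)} asks for a solution of minimum makespan. The \emph{Traveling Repairman Problem with collaboration (CTRP)} asks for a solution that minimizes $\sum_a w(a)c(a)$. On a path with one server and unit weights, these are the problems of~\cite{GFS} without deadlines. As in that paper, we separate two ranges of speed:
\begin{itemize}
\item[(A1)] \emph{Fast clients}, $v\ge1$.
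\item[(A2)] \emph{Slow clients}, $0<v<1$.
\end{itemize}
There are also two conventions on where a rendezvous may take place:
\begin{itemize}
\item[(B1)] \emph{Free meeting points.} Every point of the network is admissible.
\item[(B2)] \emph{Designated meeting points.} Only vertices are admissible. This case includes every finite metric space.
\end{itemize}
All results on networks hold under both conventions.

\paragraph{Previous work:}
With stationary clients, both problems have no polynomial-time approximation scheme (PTAS) in general metrics unless $\mathrm{P}=\mathrm{NP}$~\cite{PY,Blum}. Schemes are known for special metrics. For instance, Sitters~\cite{Sitters} gave schemes for the Repairman Problem on trees and in the plane.

Gambella, Naoum-Sawaya and Ghaddar~\cite{Gambella} and Zhang et al.~\cite{Zhang} developed exact methods for routing with mobile customers in the plane. Golak, Fliedner and S\"orensen~\cite{GFS} gave exact algorithms and hardness results on the line. The closest approximation results concern convention (B2) with zero processing times and no release dates. The work of Chakrabarty and Swamy~\cite{CS} yields a constant factor for the CTRP with a common depot. Hajiaghayi, Khandekar, Khani and Kortsarz~\cite{HKKK} allow an individual speed for every client and server. They obtain a logarithmic factor for the sum of latencies, and a constant factor for the maximum latency when the servers are equally fast. We are not aware of an earlier approximation scheme for mobile clients in general metrics.

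\paragraph{Our Contribution:}
We give a PTAS for the CTSP and the CTRP on all networks, for every fixed $v>0$ and fixed $k$, with release dates and processing times (Theorems~\ref{thm:tsp} and~\ref{thm:trp}). The same method handles deadlines if they may be exceeded by a factor $1+\eps$ and an $\eps$-fraction of the optimal weight may be lost (Corollary~\ref{cor:deadlines}). For slow clients we prove nearly matching lower bounds on the running time, and we show that the CTSP needs the bound on $k$. Table~\ref{tab} gives an overview.

Two observations drive the algorithms. First, all clients whom a server meets within a short period can gather at one point, at the price of a small delay. Second, a client that has been under way for long enough may as well have started at a depot. Each client therefore depends on the positions of only a few consecutive stops, which allows dynamic programming.

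We borrow three techniques. Geometric time slots and time stretching come from the scheduling schemes of Afrati et al.~\cite{Afrati}. Restarting at widely spaced times is due to Sitters~\cite{Sitters}. The rounding of a basic solution follows Lenstra, Shmoys and Tardos~\cite{LST}.

\medskip\noindent
Section~\ref{sec:structure} contains the structural results. Sections~\ref{sec:tsp} and~\ref{sec:trp} contain the algorithms for the CTSP and the CTRP, and Section~\ref{sec:hard} contains the lower bounds.

\paragraph{Basic Notations.}
We write $n=|A|$, $N$ for the encoding length of an instance and $\OPT$ for its optimal value. The accuracy $\eps\in(0,1/10]$ is rational, and $\lambda=(1+1/v)/\eps$. The letter $f$ stands for a computable function of the listed parameters.

\begin{table}[t]
\centering\small
\caption{Approximability on networks for fixed $v$. An exponent $E$ means running time $f(k,v,\eps)N^{E}$. The lower bounds on exponents hold already for $k=1$.}\label{tab}
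\begin{tabular}{p{4.3cm}p{5.1cm}p{5.1cm}}
\toprule
& CTSP & CTRP\\
\midrule
Stationary clients & APX-hard \cite{PY} & APX-hard \cite{Blum}\\[3pt]
Any $v>0$, fixed $k$ & PTAS, exponent $O(k\lambda)$ (Thm.~\ref{thm:tsp}) & PTAS, exponent $O(k\lambda\log\lambda)$ (Thm.~\ref{thm:trp})\\[3pt]
Slow clients, fixed $k$ & No exponent $o(1/\eps)$ under ETH (Thm.~\ref{thm:exponent}) & No exponent $o(1/\eps)$ under Gap-ETH (Thm.~\ref{thm:exponent})\\[3pt]
Fast clients, $k=1$, $\tau=0$ & Polynomial (\cite{GFS}, Lemma~\ref{lem:wait}) & Fully polynomial scheme (Thm.~\ref{thm:fast})\\[3pt]
Slow clients, $k$ in the input, one depot, $\tau=0$ & APX-hard; threshold $\frac{1+v}{2v}$ if $v\ge\sqrt2-1$ (Thm.~\ref{thm:fleet}) & Not treated\\
\bottomrule
\end{tabular}
\end{table}

\section{Structural properties of solutions with collaboration}\label{sec:structure}

For a client $a$, let $o(a)$ be a depot closest to $s(a)$. Let $h(a)=r(a)+d(s(a),o(a))/v$ be the earliest time at which $a$ can be there.

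\begin{lemma}\label{lem:home}
If $a$ can reach $y$ by time $b$ and $y$ is within distance $b$ of some depot, then $h(a)\le(1+1/v)b$.
\end{lemma}
\begin{proof}
The client can travel to $y$ and then on to that depot, where it arrives by time $b+b/v$.
\end{proof}

Thus $c(a)\ge\tau(a)+h(a)/(1+1/v)$ in every solution. A client for which this bound is zero can be served at time $0$ at no cost, so we remove such clients. Let $t_{\min}>0$ be the smallest bound among the remaining ones. Serving every client at $o(a)$ shows that
\[
t_{\max}=\Big(\sum_a w(a)\Big)\Big(\max_a h(a)+\sum_a\tau(a)\Big)
\]
is at least $\OPT$ for both problems. It therefore bounds all completion times of an optimal solution. Note that $\log(t_{\max}/t_{\min})$ is polynomial in $N$.

For $R,\mu>0$, let $Y(R,\mu)$ consist of all vertices and, under (B1), of the points on each edge whose distance along the edge from one of its ends is a multiple of $\mu$ and at most $R$. This set has $O(N(1+R/\mu))$ points. Every admissible point within distance $R$ of a depot is within distance $\mu$ of it.

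We next consider a bounded horizon. Let $T>0$, let $J\ge0$ be an integer and let $B=2^JT$. Define
\[
\delta=1/\lceil\lambda\rceil,\qquad \kappa=1+7\eps,\qquad Q=2k(J+2)/\delta,\qquad \sigma=Q^2(1+Q\theta)+2^J\theta,
\]
where $\theta$ is the least positive integer with
\begin{equation}\label{eq:theta}
(Q+1)(\sigma+4)+1/v\le\eps\theta^2 .
\end{equation}
Such an integer exists because $\sigma$ is affine in $\theta$. We multiply all lengths and times by a common factor so that $T=\theta^2$. Then $B$ depends only on $k,v,\eps$ and $J$. Let $Y=Y(B,1)$.

A \emph{stop} $(i,y,b,e)$ means that server $i$ stays at $y\in Y$ during $[b,e]$, where $0<b<e$ are integers. A \emph{plan} is a set of stops such that every server can leave its depot at time $0$, attend its stops one after another, and be back by time $\kappa B$. A plan is \emph{sparse} if it has at most $Q$ stops and, for every $x>0$, at most $8k/\delta$ of them begin in $[x,2x]$.

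\begin{lemma}\label{lem:normal}
For every partial solution of makespan at most $B$, there are a sparse plan and an assignment of the served clients to its stops with the following properties.
\begin{itemize}
\item[(i)] If $a$ is assigned to $(i,y,b,e)$, then $a$ can reach $y$ by time $(1-2\eps)b$, and $e\le\kappa\max\{T,c(a)\}$.
\item[(ii)] The total processing time assigned to $(i,y,b,e)$ is at most $e-b-\sigma$.
\end{itemize}
\end{lemma}
\begin{proof}
Divide $[0,2B)$ into the $J+2$ \emph{epochs} $[0,T),[T,2T),[2T,4T),\dots,[B,2B)$. Cut each epoch into $1/\delta$ half-open \emph{slots} of equal length. The slot containing time $t$ has length at most $\delta\max\{T,t\}$.

Consider one server. The clients whose service starts and ends in the same slot form one group for that slot. Every other client forms a group of its own. At most two groups start in each slot, and each group is consecutive in the order of service. Number the groups $g=1,2,\dots$ in that order. Let $(\beta_g,z_g)$ be the first rendezvous of group $g$, let $P_g$ be its total processing time, and let $m_g=\max\{T,\beta_g\}$. By the triangle inequality,
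\begin{equation}\label{eq:travel}
\beta_g+P_g+d(z_g,z_{g+1})\le\beta_{g+1}.
\end{equation}
For the last group, the same holds with the depot in place of $z_{g+1}$ and $B$ in place of $\beta_{g+1}$. Every client $a$ of group $g$ satisfies
\begin{equation}\label{eq:group}
d(x(a),z_g)\le t(a)-\beta_g\le\delta m_g,\qquad \beta_g+P_g\le c(a)+\delta m_g .
\end{equation}

Choose $y_g\in Y$ with $d(y_g,z_g)\le1$, and assign the group to a stop at $y_g$ with
\[
b_g=\lceil\beta_g+5\eps m_g\rceil+g(\sigma+4),\qquad e_g=b_g+\lceil P_g\rceil+\sigma .
\]
Property (ii) is immediate. Since $m_g$ is non-decreasing, \eqref{eq:travel} gives
\[
b_{g+1}-e_g\ge\beta_{g+1}-\beta_g-P_g+2\ge d(y_g,y_{g+1}).
\]
The first stop can be attended because $b_1\ge\beta_1+1$. As $g\le Q$, inequality \eqref{eq:theta} gives
\begin{equation}\label{eq:end}
b_g\le\beta_g+6\eps m_g,\qquad e_g+1\le\beta_g+P_g+6\eps m_g .
\end{equation}
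Hence the server is back by time $(1+6\eps)B$, and the stops form a plan.

For (i), we have $m_g\le\max\{T,c(a)\}$ and $\delta\le\eps$. So \eqref{eq:group} and \eqref{eq:end} give $e_g\le\kappa\max\{T,c(a)\}$. By \eqref{eq:group} and \eqref{eq:theta}, client $a$ can reach $y_g$ by time
\[
t(a)+\frac{\delta m_g+1}{v}\le\beta_g+\Big(1+\frac1v\Big)\delta m_g+\frac1v\le\beta_g+2\eps m_g\le(1-2\eps)(\beta_g+5\eps m_g).
\]
The last step uses $\beta_g\le m_g$ and $\eps\le1/10$. The right-hand side is at most $(1-2\eps)b_g$.

There are at most $Q$ stops in total. Finally, $\beta_g\le b_g\le2m_g$. So $b_g\in[x,2x]$ implies that $\beta_g<T$ or $\beta_g\in[x/2,2x]$. This leaves at most four epochs for $\beta_g$, and thus at most $8/\delta$ stops per server.
\end{proof}

Consider a stop $(i,y,b,e)$ of a plan. We call a client $a$ \emph{old} at this stop if $h(a)\le\eps b$, and \emph{fresh} if $\eps b<h(a)\le(1+1/v)b$. The stop is \emph{open} to a depot $o$ if $d(o,y)\le(1-\eps)vb$. Define
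\[
W=\min\big\{Q,\ (8k/\delta)\lceil\log_2(1/\delta)\rceil\big\}.
\]

\begin{lemma}\label{lem:old}
The following statements hold for every client $a$ and every stop $(i,y,b,e)$ of a sparse plan.
\begin{itemize}
\item[(i)] If $a$ is old and the stop is open to $o(a)$, then $a$ can reach $y$ by time $b$.
\item[(ii)] If $a$ can reach $y$ by time $(1-2\eps)b$, then either $a$ is fresh, or $a$ is old and the stop is open to $o(a)$.
\item[(iii)] The stops at which $a$ is fresh are consecutive in the order of their beginnings, and there are at most $W$ of them.
\end{itemize}
\end{lemma}
\begin{proof}
For (i), the client travels via $o(a)$ and arrives by time $\eps b+(1-\eps)b$. For (ii), Lemma~\ref{lem:home} shows that $a$ is fresh or old. If it is old, then
\[
d(o(a),y)/v\le h(a)+d(s(a),y)/v\le\eps b+(1-2\eps)b.
\]
For (iii), the client is fresh exactly when $h(a)/(1+1/v)\le b<h(a)/\eps$. This range is empty or has endpoints of ratio $\lambda\le1/\delta$. It is therefore covered by $\lceil\log_2(1/\delta)\rceil$ intervals of the form $[x,2x]$.
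\end{proof}

\section{Algorithms for the Traveling Salesman Problem with collaboration}\label{sec:tsp}

Section~\ref{sec:dp} solves a general problem with a bounded horizon, which we will also use for the CTRP. Section~\ref{sec:tspscheme} derives the scheme for the CTSP.

\subsection{Dynamic programming algorithm}\label{sec:dp}

Suppose that each client has a non-decreasing cost function $\varphi_a\colon[T,B]\cup\{\infty\}\to\mathbb R_+$, whose values at rational arguments and at $\infty$ are rational and computable in polynomial time. Assigning $a$ to a stop that ends at time $e$ costs $\varphi_a(\max\{T,e/\kappa\})$. Rejecting $a$ costs $\varphi_a(\infty)$. A client is \emph{long} if $\tau(a)>\theta$, and \emph{short} otherwise.

The algorithm first guesses everything about a plan except its positions. A \emph{skeleton} consists of the following data.
\begin{itemize}
\item Stops $1,\dots,q$ without positions, sorted by their beginnings. Each has a server and integer times $0<b<e\le\kappa B$, and together they satisfy the sparsity conditions.
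\item For each stop, a set of depots to which it is \emph{declared open}.
\item For each stop and each \emph{class}, a non-negative integer \emph{budget} and a list of \emph{seats} with positive integer sizes. A class is a possibly empty interval of $\{1,\dots,q\}$, so there are at most $Q^2$ classes.
\end{itemize}
We require for each stop that
\begin{equation}\label{eq:capacity}
\sum_{\text{classes}}\big(\text{budget}+Q\theta+\text{total size of the seats}\big)\le e-b .
\end{equation}
The number of skeletons depends only on $k,v,\eps$ and $J$.

Fix a skeleton. A client belongs to the class formed by the stops at which it is fresh. This does not depend on positions, and by Lemma~\ref{lem:old}(iii) only classes with at most $W$ stops contain clients.

Consider such a class $I$ and positions $y_I=(y_p)_{p\in I}$ in $Y$. A stop is \emph{allowed} for a client $a$ of this class in two cases:
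\begin{itemize}
\item it lies in $I$, and $a$ can reach its position by its beginning; or
\item $a$ is old at the stop, and the stop is declared open to $o(a)$.
\end{itemize}
We assign the clients of the class as follows.

Each long client is rejected or receives its own seat of class $I$, of size at least $\tau(a)$, at an allowed stop. We find a cheapest such assignment by bipartite matching.

For the short clients we solve a linear program. It distributes each client fractionally among its allowed stops and rejection at minimum cost. The processing time sent to each stop must not exceed the budget of class $I$ there. The program has one equation per client and $q$ further constraints, so a basic optimal solution splits at most $q\le Q$ clients. We give each split client the cheapest option in its support. This does not increase the cost, and it exceeds each budget by at most $Q\theta$.

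Let $F_I(y_I)$ be the total cost of both assignments. It remains to choose $y_1,\dots,y_q\in Y$ so as to minimize
\begin{equation}\label{eq:objective}
\sum_I F_I(y_I),
\end{equation}
subject to the conditions that the stops form a plan and are open wherever they are declared open. Each condition involves one stop, or two consecutive stops of one server.

We now set up the table. A state $S$ at stage $p$ records the positions of the last $\min\{p,W\}$ stops among $1,\dots,p$, and the position of the last stop of each server among $1,\dots,p$. The single state at stage $0$ has value $D_0=F_\emptyset$. A transition from a state $S'$ at stage $p-1$ to a state $S$ at stage $p$ chooses $y_p$. It is permitted if all conditions whose last stop is $p$ are met. The recursion is
\begin{equation}\label{eq:recursion}
D_p(S)=\min_{S'\to S}\Big(D_{p-1}(S')+\sum_{I:\ \max I=p}F_I(y_I)\Big),
\end{equation}
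where the sum runs over the classes that contain clients. The minimum of \eqref{eq:objective} is $\min_S D_q(S)$.

We take the best result over all skeletons, and at each stop we serve the assigned clients in any order. We call this procedure Algorithm~1.

\begin{theorem}\label{thm:dp}
Algorithm~1 runs in time $f(k,v,\eps,J)N^{O(W)}$. It returns a partial solution of makespan at most $\kappa B$ whose completion times $c'$ satisfy
\[
\sum_a\varphi_a\big(\max\{T,c'(a)/\kappa\}\big)\le\sum_a\varphi_a\big(\max\{T,c(a)\}\big)
\]
for the completion times $c$ of every partial solution of makespan at most $B$.
\end{theorem}
\begin{proof}
\emph{Time complexity.} Each stage has at most $|Y|^{W+k}$ states, with $|Y|$ transitions each. Every value $F_I(y_I)$ takes polynomial time. The bound follows from $|Y|=O(NB)$, $k\le W$ and the bound on the number of skeletons.

\medskip\noindent
\emph{Correctness.} The returned stops form a plan. By Lemma~\ref{lem:old}(i), every assigned client is present when its stop begins. By \eqref{eq:capacity}, all its clients are completed when the stop ends. So the output is a partial solution, and the left-hand side of the claim is at most the value \eqref{eq:objective}.

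Now take any partial solution of makespan at most $B$ and apply Lemma~\ref{lem:normal}. Build a skeleton from the resulting plan as follows. Declare each stop open to exactly those depots to which it is open. Give each assigned long client a seat of size $\lceil\tau(a)\rceil$ in its class at its stop. Let each budget be the processing time of the corresponding short clients, rounded up.

A stop has at most $B/\theta=2^J\theta$ long clients. The left-hand side of \eqref{eq:capacity} therefore exceeds the assigned processing time by at most $Q^2(1+Q\theta)+2^J\theta=\sigma$. So \eqref{eq:capacity} holds by Lemma~\ref{lem:normal}(ii).

With the positions of this plan, every client is assigned to an allowed stop, by Lemmas~\ref{lem:normal}(i) and~\ref{lem:old}(ii). The assignment is thus feasible for all the matching problems and linear programs. By Lemma~\ref{lem:normal}(i), it charges client $a$ at most $\varphi_a(\max\{T,c(a)\})$. Hence the minimum of \eqref{eq:objective} is at most the right-hand side of the claim.
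\end{proof}

\subsection{Approximation scheme}\label{sec:tspscheme}

We try the values $B=t_{\min}(1+\eps)^j$ for $j=0,1,\dots$. For each of them we run Algorithm~1 with $J=0$, $\varphi_a(B)=0$ and $\varphi_a(\infty)=1$. We return the first output that serves all clients.

\begin{theorem}\label{thm:tsp}
For every $v>0$ and $k\ge1$, a $(1+\eps)$-approximate solution of the CTSP with release dates and processing times can be computed in time $f(k,v,\eps)N^{O(k\lambda)}$.
\end{theorem}
\begin{proof}
\emph{Time complexity.} We try $O(1+\log(t_{\max}/t_{\min})/\eps)$ values, and $W\le Q=4k/\delta=O(k\lambda)$.

\medskip\noindent
\emph{Correctness.} By Theorem~\ref{thm:dp}, all clients are served as soon as $B\ge\OPT$. The makespan is thus at most $\kappa(1+\eps)\OPT\le(1+9\eps)\OPT$. Replacing $\eps$ by $\eps/9$ proves the theorem.
\end{proof}

\section{Algorithms for the Traveling Repairman Problem with collaboration}\label{sec:trp}

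In the CTRP, completion times of very different magnitudes all contribute to the objective. We deal with this by restarting the servers at widely spaced times.

Let $P\ge1$ be an integer and let $T_j=2^{jP}T_0$. \emph{Round} $j$ is an output of Algorithm~1 for $T=T_j$ and $B=2T_{j+1}$, so $J=P+1$. We denote its completion times by $c_j$.

\begin{lemma}\label{lem:rounds}
Rounds $0,\dots,m$ can be combined into a partial solution whose completion times satisfy $\hat c(a)\le4\kappa T_j+c_j(a)$ for all $a$ and $j$. Moreover, if a partial solution is restricted to clients with $c(a)\le T_{j+1}$, its makespan can be made at most $2T_{j+1}$.
\end{lemma}
\begin{proof}
Start round $j$ at time $2\kappa(T_1+\dots+T_j)\le4\kappa T_j$, when all servers have returned from the earlier rounds. Serve each client only in the first round that contains it. The client travels directly to that rendezvous, which remains reachable because it has only been postponed. For the second claim, a server is within distance $T_{j+1}$ of its depot after its last remaining client, and it returns directly.
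\end{proof}

\subsection{Approximation scheme}

Let $P=\lceil1/\eps\rceil$. For each offset $\xi\in\{0,\dots,P-1\}$, set $T_0=2^{\xi-P}\eps t_{\min}$, and let $m$ be the first index with $T_m\ge t_{\max}$. Compute rounds $0,\dots,m$ with the cost functions
\begin{equation}\label{eq:phi}
\varphi^j_a(t)=
\begin{cases}
w(a)(t-T_j), & \text{if } T_j\le t\le T_{j+1},\\
w(a)(5T_{j+1}-T_j), & \text{if } t>T_{j+1}.
\end{cases}
\end{equation}
The jump at $T_{j+1}$ pays for the next restart. Combine the rounds by Lemma~\ref{lem:rounds}, and return the best solution over all offsets. We call this procedure Algorithm~2.

\begin{theorem}\label{thm:trp}
For every $v>0$ and $k\ge1$, a $(1+\eps)$-approximate solution of the CTRP with release dates, processing times and weights can be computed in time $f(k,v,\eps)N^{O(k\lambda\log\lambda)}$.
\end{theorem}
\begin{proof}
\emph{Time complexity.} Algorithm~2 makes polynomially many calls to Algorithm~1. In each call, $J$ depends only on $\eps$, and $W=O(k\lambda\log\lambda)$.

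\medskip\noindent
\emph{Correctness.} Let $c^*$ be the completion times of an optimal solution, and put
\[
\psi_j(a)=\varphi^j_a\big(\max\{T_j,c_j(a)/\kappa\}\big).
\]
The function $\varphi_a^j$ is constant beyond $T_{j+1}$. We may therefore apply Theorem~\ref{thm:dp} to the optimal solution restricted as in Lemma~\ref{lem:rounds}, which gives
\begin{equation}\label{eq:round}
\sum_a\psi_j(a)\le\sum_a\varphi_a^j\big(\max\{T_j,c^*(a)\}\big).
\end{equation}
For $j=m$ the right-hand side is zero. Hence every client has $c_m(a)\le\kappa T_m$ and is served.

Fix a client $a$, and let $j$ be the first index with $c_j(a)\le\kappa T_{j+1}$. For $i<j$ we have $\psi_i(a)\ge5w(a)(T_{i+1}-T_i)$. We also have $\psi_j(a)\ge w(a)(c_j(a)/\kappa-T_j)$. Lemma~\ref{lem:rounds} now yields
\[
w(a)\hat c(a)\le\kappa\big(5w(a)T_j+\psi_j(a)\big)\le\kappa\Big(5w(a)T_0+\sum_{i=0}^m\psi_i(a)\Big).
\]
Summing over the clients and using \eqref{eq:round} and \eqref{eq:phi}, we obtain
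\[
\sum_a w(a)\hat c(a)\le\kappa\sum_a w(a)\Big(5T_0+c^*(a)+4\sum_{j:\ T_j<c^*(a)}T_j\Big).
\]
Here $T_0\le\eps c^*(a)$. As $\xi$ and $j$ vary, the numbers $T_j$ are distinct terms of one geometric sequence with ratio $2$. So the innermost sum is at most $2c^*(a)/P\le 2\eps c^*(a)$ on average over $\xi$. Some offset therefore gives cost at most $\kappa(1+13\eps)\OPT\le(1+30\eps)\OPT$. Replacing $\eps$ by $\eps/30$ proves the theorem.
\end{proof}

The same rounds handle time windows in a relaxed sense.

\begin{corollary}\label{cor:deadlines}
Suppose that each client also has a finite deadline $\bar c(a)>0$. Let $w^*$ be the largest total weight that a partial solution completes by the deadlines. In time $f(k,v,\eps)N^{O(k\lambda\log\lambda)}$ one can find a partial solution in which clients of total weight at least $(1-\eps)w^*$ satisfy $c(a)\le(1+\eps)\bar c(a)$.
\end{corollary}
\begin{proof}
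Let $\ell=\lceil\log_2(1/\eps)\rceil$ and $P=\ell\lceil1/\eps\rceil$. For $\xi\in\{0,\dots,P-1\}$, set $T_0=2^{\xi-P}\min_a\bar c(a)$. Round $j$ receives only the clients with $2^\ell T_j<\bar c(a)\le T_{j+1}$. Their cost is $0$ up to the deadline and $w(a)$ afterwards.

A given client is left out of all rounds for only $\ell$ of the $P$ offsets. For some offset, the rounds thus receive weight at least $(1-\eps)w^*$ of the clients that a best partial solution completes on time. By Theorem~\ref{thm:dp}, they complete at least this weight with $c_j(a)\le\kappa\bar c(a)$. Since $T_j<\eps\bar c(a)$, Lemma~\ref{lem:rounds} gives $\hat c(a)\le\kappa(1+4\eps)\bar c(a)$ for these clients. We return the best offset and rescale $\eps$.
\end{proof}

\begin{corollary}
If the network is replaced by a Euclidean space of fixed dimension with free meeting points, then Theorems~\ref{thm:tsp} and~\ref{thm:trp} and Corollary~\ref{cor:deadlines} hold with running time $f(k,v,\eps)N^{O(1)}$.
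\end{corollary}
\begin{proof}
The proofs use only the triangle inequality and the covering property of $Y$. We can take for $Y$ a fine grid around each depot, whose size does not depend on $N$. Every test compares a distance with a rational number or with another distance, and it can be decided by squaring. The numbers $t_{\min}$ and $t_{\max}$ are replaced by rational bounds.
\end{proof}

\subsection{Fast clients}

A fast client who can meet the server once can follow it from then on. The history of the route then no longer matters.

\begin{theorem}\label{thm:fast}
If there is one server, the clients are fast and the processing times are zero, then a $(1+\eps)$-approximate solution of the CTRP with release dates and weights can be computed in time polynomial in $N$ and $1/\eps$.
\end{theorem}
\begin{proof}
Let $\eta=\eps/n$. Let $G$ be the set of times $t_{\min}(1+\eta)^j\le2t_{\max}$ with $j\ge 0$, and let $Y'=\bigcup_{t\in G}Y(t,\eta t)$. Build an acyclic graph of polynomial size on the nodes $(o_1,0)$ and $Y'\times G$. It has an arc from $(y,t)$ to $(y',t')$ if $t<t'$ and $d(y,y')\le t'-t$. The cost of this arc is $t'-t$ times the weight of the clients that cannot reach $y$ by time $t$.

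Since $v\ge1$, a client that can reach one node of a path can reach all later nodes. Consider a path from $(o_1,0)$ to a node that all clients can reach, and serve each client at the first node it can reach. The cost of the path then equals the objective value of this solution. We compute a cheapest such path.

Let $(t_q,x_q)$, $q=1,\dots,n$, be the rendezvous of an optimal solution in order. Round $t_q$ up to $\hat t_q\in G$, choose $y_q\in Y'$ within distance $\eta\hat t_q$ of $x_q$, and put $t'_q=(1+\eta)^{3q}\hat t_q$. Then $t_q'\le e^{4\eps}t_q\le 2t_{\max}$, and
\[
t'_{q+1}-t'_q\ge\hat t_{q+1}-\hat t_q+3\eta\hat t_{q+1}\ge d(y_q,y_{q+1}).
\]
Also $d(o_1,y_1)\le t_1'$, and the $q$-th client can reach $y_q$ by time $(1+\eta)\hat t_q\le t'_q$. So the nodes $(y_q,t'_q)$ form a path of cost at most $e^{4\eps}\OPT$. We finish by rescaling $\eps$.
\end{proof}

\section{Complexity lower bounds}\label{sec:hard}

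We first show that the exponents above are nearly optimal for slow clients, and then turn to large fleets. Throughout, $v\in(0,1)$ is a fixed rational number unless stated otherwise. We use three known facts about a set system of size $M$ and an integer $K$.
\begin{itemize}
\item[(F1)] Under the Exponential Time Hypothesis (ETH), no algorithm with running time $f(K)M^{o(K)}$ decides whether $K$ sets cover all elements~\cite{CHKX}.
\item[(F2)] Under the randomized Gap-ETH, no algorithm with that running time distinguishes systems in which $K$ sets cover all elements from systems in which any $K$ sets cover at most $2/3$ of them~\cite{Manurangsi}.
\item[(F3)] For every constant $\Gamma$, it is NP-hard to distinguish systems that have a cover by $K$ sets from systems that have no cover by $\Gamma K$ sets~\cite{BGLR}.
\end{itemize}
We may assume that every element lies in some set. In the constructions, the intended solutions meet only at vertices, while the lower bounds allow all points. They therefore apply to both (B1) and (B2).

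\begin{theorem}\label{thm:exponent}
Fix $0<v<1$. Suppose that there is one server, all weights are one, and all release dates and processing times are zero. Then no algorithm computes $(1+\eps)$-approximate solutions in time $f(\eps)N^{o(1/\eps)}$ for the CTSP unless ETH fails, or for the CTRP unless Gap-ETH fails.
\end{theorem}
\begin{proof}
Given a set system and $K$, define
\[
H=\lceil(K+1)/v\rceil,\qquad L=H+2K,\qquad \eta=v(1-v)/12,\qquad \zeta=(1-v)\eta/2 .
\]
Let $\Lambda=L$ for the CTSP and $\Lambda=6L$ for the CTRP.

\medskip\noindent
\emph{Construction.} Join the depot $o$ to a hub $g_0$ by an edge of length $H$, and add hubs $g_1,\dots,g_K$. For each layer $i\in\{1,\dots,K\}$ and each set $S$, join a \emph{set vertex} $(i,S)$ to $g_{i-1}$ and to $g_i$ by edges of length $1$. Its distance from $o$ is $\ell_i=H+2i-1$. Attach a path to $g_K$ that ends in a vertex $z$ at distance $(1+v)\Lambda$ from $o$. We arrange that the point at distance $\Lambda$ from $o$ on this path is a vertex. We call this part of the network the \emph{core}. One client starts at $z$ for the CTSP, and the number of clients at $z$ for the CTRP is given below.

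Put $t_i=2L-\ell_i$ for the CTSP and $t_i=\ell_i$ for the CTRP. Each element $a$ is a client with a vertex of its own. This vertex is joined to $(i,S)$ by an edge of length $vt_i$, for every layer $i$ and every set $S\ni a$.

Element edges have length at least $K+1$, while any two set vertices are within distance $2K$ in the core. So these edges create no shortcuts. Define the \emph{excess} of a point $y$ as $d(o,y)+d(y,z)-d(o,z)$. A point on an element edge at distance $x\le1$ from its set vertex has excess $2x$. Let $\gamma(t)$ denote the position of the server at time $t$.

\medskip\noindent
\emph{Claim.} Suppose that at all times $t\le t^*$, the point $\gamma(t)$ has excess at most $2\eta$ and
\begin{equation}\label{eq:late}
t\le t_i+d\big(\gamma(t),(i,S)\big)+\eta\qquad\text{for all set vertices }(i,S).
\end{equation}
Then $K$ sets cover all elements that are served by time $t^*$.

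By continuity, the server stays within distance $\eta$ of the core until $t^*$. Let element $a$ be served at time $t\le t^*$, and let $y'$ be a core point within distance $\eta$ of $\gamma(t)$. A shortest path from $a$ to $y'$ begins with an edge to some $(i,S)$ with $a\in S$. We charge $a$ to this set vertex. With $\Delta=d(\gamma(t),(i,S))$, we get
\[
vt_i+\Delta-2\eta\le d(a,\gamma(t))\le vt\le vt_i+v(\Delta+\eta).
\]
Hence $\Delta\le3\eta/(1-v)$, and $-2\eta/v\le t-t_i\le3\eta/(1-v)+\eta$. The server has unit speed, so two charged vertices of the same layer are at distance at most
\[
\frac{9\eta}{1-v}+\frac{2\eta}{v}+\eta\le\frac{12\eta}{v(1-v)}=1 .
\]
Distinct set vertices are at distance at least $2$. So at most one vertex per layer is charged, which proves the claim.

\medskip\noindent
\emph{The CTSP.} If $S_1,\dots,S_K$ is a cover, the server meets the client from $z$ at $g_K$ at time $L$. On the way back it passes $(i,S_i)$ at time $t_i$ and meets the elements of $S_i$ there. The makespan is $2L$.

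Conversely, suppose that the makespan is at most $2L+\zeta$, and that the client from $z$ is served at time $t_z$. Then
\[
(1+v)L\le vt_z+\min\{t_z,\ 2L+\zeta-t_z\},
\]
so $L\le t_z\le L+\zeta/(1-v)$. For $t\le t_z$, the sum $d(o,\gamma(t))+d(\gamma(t),z)$ is at most $(1+v)t_z$. For $t\ge t_z$, it is at most $2L+\zeta-(1-v)t_z$. In both cases the excess is at most $2\zeta/(1-v)=\eta$. Inequality \eqref{eq:late} follows from $t\le2L+\zeta-d(o,\gamma(t))$. By the claim, $K$ sets cover all elements. Thus a $(1+\zeta/(2L))$-approximation decides the problem in (F1).

\medskip\noindent
\emph{The CTRP.} Let $u$ be the number of elements, and place $Z=\lceil2uL/\zeta\rceil$ clients at $z$. If $S_1,\dots,S_K$ is a cover, the server passes $(i,S_i)$ at time $\ell_i\le L$ and meets the clients from $z$ at time $\Lambda$. The cost is at most $Z\Lambda+uL$.

Now suppose that any $K$ sets cover at most $2u/3$ elements. Let $t_z$ be the first time at which a client from $z$ is served. Always $t_z\ge\Lambda$. If $t_z>\Lambda+\zeta$, the cost is at least $Z\Lambda+2uL$. Otherwise, for $t\le t_z$,
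\[
d(\gamma(t),z)\le(1+v)t_z-t\le d(o,z)+2\zeta-t .
\]
Together with $d(o,\gamma(t))\le t$, this bounds the excess by $2\zeta$. It also gives $t\le d(o,\gamma(t))+2\zeta$, which implies \eqref{eq:late}. By the claim, at least $u/3$ elements are served after time $\Lambda=6L$. The cost is again at least $Z\Lambda+2uL$. Since $Z\Lambda\le18uL^2/\zeta$, a $(1+\zeta/(20L))$-approximation decides the problem in (F2).

\medskip
In both reductions the instance has size polynomial in $M$ and $K$, and the required accuracy satisfies $1/\eps=O(K)$ for fixed $v$. The theorem follows.
\end{proof}

For large fleets, we compare with the solution in which no server moves and every client travels to the depot. For fast clients on the line, its optimality was observed in~\cite{GFS}.

\begin{lemma}\label{lem:wait}
Let $v>0$. If there is one depot and the processing times are zero, then serving all clients at the depot approximates the CTSP within a factor $\max\{1,(1+v)/(2v)\}$.
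\end{lemma}
\begin{proof}
This solution has makespan $\max_a h(a)$. Suppose that an optimal solution serves $a$ at time $t$ and at distance $x$ from the depot. Then $x\le t$ and $t+x\le\OPT$, so $x\le\OPT/2$. The claim follows from $h(a)\le t+x/v\le\OPT+(1/v-1)x$.
\end{proof}

\begin{theorem}\label{thm:fleet}
Fix $0<v<1$ and let the number of servers be part of the input. Even with one depot and with zero release dates and processing times, it is NP-hard to approximate the CTSP within any constant factor smaller than
\[
\alpha=\begin{cases}2/(1+v^2),&\text{if }v<\sqrt2-1,\\ (1+v)/(2v),&\text{if }v\ge\sqrt2-1.\end{cases}
\]
In particular, the factor in Lemma~\ref{lem:wait} is best possible for $\sqrt2-1\le v<1$ unless $\mathrm P=\mathrm{NP}$.
\end{theorem}
\begin{proof}
If $v\ge\sqrt2-1$, let $p=q=1/2$. Otherwise, let $p=v(1+v)/(1+v^2)$ and $q=(1-v)/(1+v^2)$. In both cases a direct calculation gives
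\[
p+q=1,\qquad p\le q,\qquad \alpha=\min\{p/v+q,\ p+(2+v)q\}.
\]
Given a set system and $K$, place $K$ servers at a depot $o$. Join a vertex for each set to $o$ by an edge of length $p$. Each element is a client with a vertex of its own, which is joined to every set containing it by an edge of length $vq$. If $K$ sets form a cover, one server waits at each of them until time $q$ and then returns. The makespan is $1$.

Now consider a solution of makespan at most $\alpha-\eta$, where $\eta>0$ is a constant. For an element $a$, define $\Psi_a(y)=d(a,y)+v\,d(o,y)$. Since its server must return in time, the rendezvous position $x(a)$ satisfies $\Psi_a(x(a))\le v(\alpha-\eta)$. On the other hand,
\begin{align*}
\Psi_a(o)&=p+vq\ge v\alpha,\\
\Psi_a(a')&\ge2vq+v(p+vq)\ge v\alpha &&\text{for elements }a'\ne a,\\
\Psi_a(S)&\ge\min\{3vq,\ vq+2p\}+vp\ge v\alpha&&\text{for sets }S\not\ni a.
\end{align*}
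The function $\Psi_a$ is concave along every edge. Hence $x(a)$ lies on an edge that is incident to $a$ or to a set containing $a$. In either case, the set vertex $S(a)$ of this edge contains $a$.

Let $\mu=\min\{v\eta/2,vq/2\}$. Since $\Psi_a$ is $2$-Lipschitz, $x(a)$ is at distance at least $\mu$ from $o$ and from every element other than $a$. Call $a$ \emph{near} if $d(a,x(a))<\mu$, and \emph{far} otherwise.

The rendezvous positions of two near elements are at least $2vq-2\mu\ge2\mu$ apart. The positions of two far elements with $S(a)\ne S(a')$ are also at least $2\mu$ apart, because every path between them passes through the depot or an element. Each tour has length at most $\alpha\le2$. It therefore serves at most $1+1/\mu$ near elements, and its far elements give at most $1+1/\mu$ different sets $S(a)$.

So the sets $S(a)$ form a cover of size at most $2(1+1/\mu)K$. Fact (F3) completes the proof.
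\end{proof}

\section{Conclusion}

For a fixed number of servers, collaboration at any fixed positive speed gives the Traveling Salesman and Repairman Problem approximation schemes on all networks, with release dates and processing times. For one server and zero processing times, the speed separates three regimes. Stationary clients admit no scheme, slow clients need an exponent that grows with $1/\eps$, and fast clients admit a fully polynomial scheme, with the lower bounds resting on the hypotheses stated above. The factors $f$ in our running times are very large, so the schemes classify these problems and are not practical algorithms.

Several questions remain open. Our bounds on the exponent for the CTRP differ by a factor $\log(1/\eps)$. For large fleets, we do not know the approximation threshold of the CTSP when $v<\sqrt2-1$, or that of the CTRP. It would also be interesting to remove the loss of weight in Corollary~\ref{cor:deadlines}.

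\end{document}
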